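\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{observation}{Observation}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{A Negligible Market Can Decide the Efficiency of a\\ Multi-tier Supply Chain Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study market-clearing equilibria in the series parallel supply chains of Jiang, Lin and Nguyen when the last firm serves a second affine market of relative size $\eps$. We construct networks that are almost as efficient as an integrated monopolist, but lose almost all trade if the small market closes, the main demand rises slightly, two components are swapped, or intermediaries are removed. For fixed accuracy they have $O(\log\log(1/\eps))$ firms, which is optimal in this class. We also solve the two-market line with $d$ firms, and show that on such lines the worst factor by which higher demand can reduce welfare is $\Theta(2^d)$.
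\end{abstract}

\section{Introduction}

A firm in a supply chain adds its margin to the margins of the firms before it. Long routes therefore restrict trade, while competing routes expand it. Jiang, Lin and Nguyen \cite{JLN} made this trade-off exact for series parallel networks that end in one market with affine demand. The equilibrium is unique, and its efficiency depends on one number attached to the network. Higher demand raises welfare, the order of two components in series does not affect it, and no network does better than a single arc.

The same authors found that a second market can disturb these conclusions. In their example a producer supplies a retailer who serves two markets, and a rise in demand lowers welfare. The loss is a modest constant factor, and the two markets have comparable size. This leaves room for two hopes: that the one-market conclusions survive up to constant factors, and that they remain nearly correct whenever one market holds nearly all the demand. We show that both hopes fail, and we determine by how much.

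\subsection{Our Contribution}

Throughout, a shortcut-free series parallel network ends in a retailer who serves a main market and a side market. At any price, the side market buys at most $\eps$ times as much as the main one. Equilibrium means the market-clearing backward induction of \cite{JLN}, with global optimality in place of first-order conditions (Definition~\ref{def:eq}). Efficiency is welfare divided by first-best welfare. It never exceeds $3/4$, the efficiency of an integrated monopolist.

\begin{itemize}
\item For all $\eps,\delta\in(0,1/4]$ we construct an instance that has an equilibrium, and in which every equilibrium has efficiency at least $3/4-\delta$. Each of five changes brings the efficiency down to at most $\delta$: closing the side market, raising its demand, raising the main demand by a prescribed and arbitrarily small amount, swapping two components in series, and replacing a component by a single arc (Theorem~\ref{thm:main}). So three comparative statics of \cite{JLN} fail by the largest possible amount.
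\item For fixed $\delta$ the network has $O(\log\log(1/\eps))$ firms. Conversely, the side market can change the efficiency by a constant only if some route has $(1-o(1))\log_2\log_2(1/\eps)$ firms (Theorem~\ref{thm:size}). No line can achieve this as $\eps\to0$, whatever its length (Proposition~\ref{prop:small}).
\item We solve the two-market line with any number $d$ of firms (Theorem~\ref{thm:line}). Besides the high and low price strategies of \cite{JLN}, there is a third regime in which the flow does not depend on $d$. The worst factor by which higher demand reduces welfare on such lines lies between $2^d/7$ and $4\cdot2^d$ (Theorem~\ref{thm:paradox}).
\end{itemize}

\subsection{Proof Techniques}

\paragraph{Lines.} The side market puts a convex kink in the retailer's price function. Just beyond the kink, the retailer's supplier will pay a premium over its one-market price. Each further firm at least takes the square root of the relative premium. Once this is close to one, the margins decrease geometrically and the flow stops shrinking. By then, however, the line has lost a factor of order $\log(1/\eps)$ in flow.

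\paragraph{Series Parallel Networks.} To avoid this loss we place a long path in parallel with a short one. The long path carries little flow and builds up the premium, while the short path carries the goods. Such a block takes the \emph{logarithm} of $\log(1/\text{premium})$ and costs a factor of at most $4$ in flow. After three blocks, the last of which has many long paths, the premium is a constant. Parallel copies then remove the constant loss.

\subsection{Related work}

The closest work is Section~5.1 of \cite{JLN}, which solves the two-market line with $d=2$ and observes the demand paradox. Double marginalization goes back to Spengler \cite{Spe}, and market clearing between tiers is the convention of successive Cournot models \cite{Sal,CK}. Zhou, Karmarkar and Jiang \cite{ZKJ} apply that model to distribution trees with linear demand. Our third regime rests on the familiar idea that a buyer's outside option restrains the wholesale price; see for example \cite{IS}.

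Harks and von Falkenhausen \cite{HF} bound a related paradox \cite{BGK} in simultaneous multimarket Cournot games with affine prices. There a positive price shock costs at most a sixth of the welfare, in contrast to the losses found here. Hinnosaar \cite{H1} proves uniqueness for price setting on a network under conditions on the higher derivatives of demand, which exclude kinks. In \cite{H2} he shows that a small oscillating perturbation of linear demand, with sizable derivatives, can greatly change the leader's action in a Stackelberg oligopoly. Our perturbation is a single affine market, and it changes the slope of demand only by a factor $1+\eps$.

We use two standard tools. An error $\eta$ in a strongly concave objective moves the maximizer by $O(\sqrt\eta)$ \cite{BS}, and this underlies the lower bound on size. Our existence proof uses the stability of maximizers under hypo-convergence \cite{RW}. The versions we need are proved below.

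\subsection{Organization}

Section~\ref{sec:pre} sets up the model. Section~\ref{sec:line} treats lines, and Section~\ref{sec:spg} gives the construction and the matching bound on its size. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{The Model}

\paragraph{Networks and Markets.} A series parallel graph (SPG) is built from single arcs by series compositions $S(Y,Z)$, with $Y$ upstream, and by parallel compositions. It is \emph{shortcut-free} if no arc joins the two ends of another path. Let $G$ be a shortcut-free SPG whose vertices are firms. Its source $s$ produces at unit cost $a_s$. Its sink $v$, the \emph{retailer}, sells to two markets with prices $a_1-\beta_1x_1$ and $a_2-\beta_2x_2$. The intercepts $a_1\ge a_2>a_s$ are called the \emph{demands}. In the terms of \cite{JLN}, this is a single-source-and-multiple-sink SPG.

We measure prices net of $a_s$ and choose units so that the two market prices are
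\[
1-x_1\qquad\text{and}\qquad a-x_2/\eps,\qquad\text{where } a=\frac{a_2-a_s}{a_1-a_s},\quad \eps=\frac{\beta_1}{\beta_2}.
\]
The social welfare is $SW=x_1-x_1^2/2+ax_2-x_2^2/(2\eps)$. Its maximum is $\OPT=(1+\eps a^2)/2$, and the \emph{efficiency} is $SW/\OPT$. The \emph{height} of a firm is the largest number of firms on a path from it to $v$, ends included. The \emph{depth} $d\ge2$ is the height of $s$.

The retailer's best revenue $R_v(X)$ from $X$ units is concave. Its derivative is
\begin{equation}\label{eq:pv}
p_v(X)=1-2X+\eps'(X-\bar X)_+,\qquad \bar X=\frac{1-a}2,\quad \eps'=\frac{2\eps}{1+\eps}.
\end{equation}
The side market is served exactly when $X>\bar X$.

\paragraph{Equilibrium.} Sellers offer prices and quantities. A buyer accepts at most the offered quantity and resells what it accepts. Let $X_i$ be the flow through $i$. As in \cite{JLN}, $C_P(i)$ is the set of parent-merging children of $i$. These are the sinks of the parallel components that have $i$ as an interior vertex, and each lies on every path from $i$ to $v$.

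A \emph{state} of $i$ is a nonnegative vector $z=(X_l)_{l\in\{i\}\cup C_P(i)}$ that is nondecreasing in the downstream order. Its last coordinate is the total flow $X$. If $i$ accepts $t$ units less while the flow avoiding $i$ stays fixed, the state becomes $z-t\one$. A split $\xi$ of $X_i$ among the buyers of $i$ determines a state $z^j$ for each buyer $j$. Every coordinate of $z^j$ is a coordinate of $z$ or a sum of entries of $\xi$. For $i\ne v$ define
\begin{equation}\label{eq:rec}
R_i(z)=\sup_\xi\sum_{j:\,\xi_j>0}\xi_j\,p_j(z^j),\qquad
p_i(z)=\inf_{0<t\le X_i}\frac{R_i(z)-R_i(z-t\one)}{t}.
\end{equation}
Here $R_i=0$ if $X_i=0$, prices are defined for $X_i>0$, and $p_i(z)=-\infty$ if $R_i(z)=-\infty$. Thus $R_i$ is the revenue of $i$, and $p_i$ is the highest price at which $i$ is willing to accept all $X_i$ units.

\begin{definition}[Equilibrium]\label{def:eq}
An \emph{equilibrium} is a flow whose value maximizes $R_s$ and in which every firm with positive inflow uses a revenue-maximizing split. Each such firm $i\neq s$ pays $p_i(z)$ per unit to its sellers.
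\end{definition}

This is the backward induction of \cite[Appendix~A.2]{JLN}. As there, all sellers of a firm receive one clearing price, and price functions are not truncated at zero. When $R_i$ is concave along $\one$, the infimum in \eqref{eq:rec} is the marginal revenue used in \cite{JLN}. With two markets concavity fails, so every smaller purchase has to be considered.

\begin{example}[A Line with Two Markets]\label{ex:line}
Consider the line $s=v_d\to\dots\to v_1=v$ with $\eps=7/9$ and $a=5/7$. At a unit cost $c$ near $1/2$, firm $v_2$ earns $(1-c)^2/8$ if only the main market is served, and $(7-8c)^2/288$ if both are. These agree at $c=1/2$, where its order jumps from $1/8$ to $1/6$. So $v_3$ can sell $1/6$ at price $1/2$. Without the side market that quantity would fetch only $1/3$. We will see that the equilibrium flow is $1/6$ for every $d\ge4$, while the main market alone gives $2^{-d}$.
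\end{example}

Taking $t=X_i$ in \eqref{eq:rec} and inducting on the height gives the following.

\begin{observation}\label{obs:mono}
If $u$ is downstream of $i$ and lies on every path from $s$ to $v$, then $p_i(z)\le R_i(z)/X_i\le p_u(X)$.
\end{observation}

An equilibrium with $X>0$ therefore has $p_v(X)\ge0$. This gives $x_1\le1/2$ and $x_2\le\eps a/2$, so each market yields at most $3/4$ of its first-best welfare.

\begin{observation}\label{obs:ceil}
Every equilibrium has efficiency at most $3/4$.
\end{observation}

\subsection{Series Parallel Graphs with One Market}

We use the following results of \cite{JLN} (Theorem~3.1 with its proof, and Section~4.2), with $v$ in the role of the market.

\begin{lemma}[\cite{JLN}]\label{lem:JLN}
Replace $p_v$ by $\alpha-\beta X$ with $\beta>0$. Then
$p_i(z)=\alpha-b_iX_i-\sum_{l\in C_P(i)}b_lX_l$, where each $b_i/\beta$ is positive and depends only on $G$. Each firm has a unique optimal split, with fixed positive proportions. The component factor $\lambda(G)=b_s/\beta$ is at least $2$ and is multiplicative under series composition.
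\end{lemma}

Put $2\gamma_i=b_i+\sum_{l\in C_P(i)}b_l$. In this affine case $p_i$ is the derivative of $R_i$ along $\one$, so
\begin{equation}\label{eq:quad}
R_i(z)-R_i(z-t\one)=t\,p_i(z)+\gamma_it^2.
\end{equation}
In the state $x\one$ the revenue is $x(\alpha-\gamma_ix)$. Sending everything to one buyer $j$ shows that $\gamma_i\le2\gamma_j$, with equality if $j$ is the only buyer. With Observation~\ref{obs:mono}, this gives $\beta\le\gamma_i\le2^{k-2}\beta$ at height $k\ge2$.

We write $p_i^0,R_i^0,\gamma_i$ for the case $p^0_v=1-2X$, in which the side market is closed. Its equilibrium flow is $X^0=1/(2\gamma_s)=1/(2\lambda(G))\le1/4$. We write $p_i^1,R_i^1$ for the other affine piece of \eqref{eq:pv}, so that $p_i^1=(p_i^0+\eps a)/(1+\eps)$. The recursion \eqref{eq:rec} never refers to a larger total flow, which gives one more observation.

\begin{observation}\label{obs:left}
In every state with $X\le\bar X$, we have $p_i=p_i^0$ and $R_i=R_i^0$.
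\end{observation}

\section{Equilibrium in Lines}\label{sec:line}

\subsection{Equilibrium Computation}

Consider the line $s=v_d\to\dots\to v_1=v$, with $a<1$ and any $\eps>0$. Define
\[
r=\sqrt{1+\eps},\qquad q=\frac{(1-a)(r+1)}4,\qquad \Lambda=\ln\frac r{r-1},\qquad L_k(g)=\frac{r^2g-4q(r-1)}{2^k}.
\]
For $k\ge2$ let
\[
\theta_k=(1-1/r)^{2^{2-k}},\qquad g_k=2^kq(1-\theta_k),\qquad \omega_k=1-L_k(g_k)/q.
\]
Set $\omega_1=0$, and define $g_k'$ by $L_k(g'_k)=q(1+\sqrt{\omega_{k-1}})$. Appendix~\ref{app:line} shows that $g_2=g_2'$ and that $g_k<g_k'$ for $k\ge3$, and proves the next theorem.

\begin{theorem}\label{thm:line}
The equilibrium flow of the line of depth $d\ge2$ is
\[
X=\begin{cases}
2^{-d}&\text{if } 1<g_d\quad\text{(high price)},\\
q&\text{if } g_d<1<g_d'\quad\text{(limit price)},\\
(1+\eps a)2^{-d}&\text{if } g_d'<1\quad\text{(low price)}.
\end{cases}
\]
On a boundary, the equilibrium flows are those of the adjacent cases. Moreover, $p_{v_k}(q)=1-g_k$ for all $k\ge2$.
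\end{theorem}

For $d=2$ and $\eps=1$ the boundary is $a=1/(1+\sqrt2)$, which recovers the threshold $12+5\sqrt2$ in the example of \cite{JLN}. The limit price regime needs $d\ge3$. In it, each seller above $v_2$ charges the highest price that keeps the side market active.

\subsection{Structural Analysis}

The results of this subsection are proved in Appendix~\ref{app:struct}. With one market, each firm on a line earns twice as much as its buyer \cite[Section~4.1]{JLN}. In the limit price regime this rule is eventually reversed.

\begin{proposition}\label{prop:stop}
If $4q\Lambda\le1$, the flow equals $q$ for every $d$ with $2^dq>1+\eps a$. For $2\le k\le d-2$, the utility of $v_{k+1}$ is then $2/(1+\theta_{k+1})^2$ times that of $v_k$, a ratio that tends to $1/2$ as $k$ grows.
\end{proposition}

Example~\ref{ex:line} has $q=1/6$ and $4q\Lambda=\frac23\ln4<1$, which confirms the claim made there. Leaving the limit price regime causes the largest demand paradox on a line, up to a constant factor.

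\begin{theorem}\label{thm:paradox}
Consider two-market lines of depth $d\ge3$.
\begin{enumerate}
\item Every equilibrium has $SW\ge\OPT/(5\cdot2^d)$. Hence raising the demands, by any amounts, divides the welfare by less than $4\cdot2^d$.
\item There are instances with $\eps=1$, and arbitrarily small increases of their main demand, for which the welfare is divided by more than $2^d/7$. The equilibrium is unique before and after the increase.
\end{enumerate}
\end{theorem}

The second part uses a large side market. A small one has little absolute effect on a line.

\begin{proposition}\label{prop:small}
For $\eps\le1$, every equilibrium of every line satisfies $|X-X^0|=O(1/\ln(2/\eps))$, with an absolute constant.
\end{proposition}

\section{Equilibrium in Series Parallel Graphs}\label{sec:spg}

\subsection{Network Efficiency and Component Composition}

Parallel composition removes the limitation in Proposition~\ref{prop:small}.

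\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1/4]$ and $\kappa>0$. There are a line $Z$ and a shortcut-free SPG $Y$, with
\[
O\big(\delta^{-1}(\log(1/\delta)+\log\log(1/\eps))\big)
\]
firms in total, and a demand $a\in(0,\delta)$ with the following properties. The network $G=S(Z,Y)$ has an equilibrium, and every equilibrium has efficiency at least $3/4-\delta$. After any one of the following changes there is a unique equilibrium, and its efficiency is at most $\delta$.
\begin{enumerate}
\item[(a)] The side market is closed.
\item[(b)] The side demand is raised from $a$ to $1$.
\item[(c)] The main demand is raised from $1$ to $1+\kappa$.
\item[(d)] The components are swapped, giving $S(Y,Z)$.
\item[(e)] The component $Y$ is replaced by a single arc.
\end{enumerate}
\end{theorem}

By Observation~\ref{obs:ceil}, the constant $3/4$ cannot be improved. With one market, higher demand raises welfare, a swap leaves it unchanged, and replacing $Y$ by an arc cannot lower it \cite[Section~4.2]{JLN}.

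\paragraph{The Construction.} We use two blocks. The block $A_m$ consists of two parallel paths, a \emph{long} one with $m$ interior firms and a \emph{short} one with a single interior firm. The block $W_m$ consists of $2^m$ parallel long paths, each with $m$ interior firms. Set
\begin{gather*}
n=\lceil1024/\delta\rceil,\qquad \ell=\lceil2\log_2n\rceil,\qquad m_1=\ell+\lceil\log_2\log_2(1/\eps)\rceil,\\
m_2=\lceil\log_2m_1\rceil,\qquad m_3=\lceil\log_2m_2\rceil.
\end{gather*}
Let $H$ be the series composition
\[
u_5\longrightarrow u_4\xrightarrow{\ \text{line of $\ell$ arcs}\ }u_3\xrightarrow{\ W_{m_3}\ }u_2\xrightarrow{\ A_{m_2}\ }u_1\xrightarrow{\ A_{m_1}\ }u_0\longrightarrow v,
\]
where the unlabeled arrows are single arcs. Let $Y$ be the parallel composition of $n$ copies of $H$, and let $Z$ be a line of $\ell$ arcs. Since $m_32^{m_3}=O(m_1)$, there are $O(nm_1)$ firms.

\begin{lemma}\label{lem:exist}
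For every $a\in(0,1)$, the network $S(Z,Y)$ has an equilibrium, and $R_i$ is upper semicontinuous on $[0,1]$ for every firm $i$ of $Z$.
\end{lemma}

\paragraph{Premiums.} Define the \emph{excess revenue}, the \emph{premium} and the \emph{relative premium} of $i$ by
\[
E_i=R_i-R_i^0,\qquad \varphi_i=p_i-p_i^0,\qquad \sigma_i=\frac{\varphi_i}{2\gamma_iX_i}.
\]
By \eqref{eq:rec} and \eqref{eq:quad},
\begin{equation}\label{eq:prem}
\varphi_i(z)=\inf_{0<t\le X_i}\Big[\frac{E_i(z)-E_i(z-t\one)}t+\gamma_it\Big].
\end{equation}
For the next two lemmas take $a=\delta/2$. Let $h=m_1+m_2+m_3+\ell+5$ be the height of $u_4$, and put
\[
\Gamma=2^{h+1},\qquad w^*=\frac{\eps}{2n\Gamma^2},\qquad X^*=\bar X+w^*,\qquad x^*=X^*/n.
\]
Fix one copy of $H$, and let the other copies carry $e=X^*-x^*$ in total. A state of an interior firm of this copy is a \emph{window state} if the flow $x$ through the copy lies in $[\bar x,x^*]$, where $\bar x=\bar X-e=x^*-w^*$. Small reductions of the purchase could destroy the premium in \eqref{eq:prem}. The first lemma shows that they do not, even on paths that carry very little flow.

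\begin{lemma}\label{lem:window}
Let $i$ be an interior firm of the copy. In every window state with $X_i>0$, we have $E_i\ge0$ and $\sigma_i\ge\sqrt{E_i/(\gamma_iX_i^2)}$. At $x=x^*$ we have $\sigma_{u_0}\ge\eps/(2\Gamma)$.
\end{lemma}

The second lemma says that $u_5$ earns a substantial revenue at $X^*$, although it can earn very little without the side market.

\begin{lemma}\label{lem:amp}
We have $R_{u_5}(X^*)\ge\delta X^*/4$ and $\max R^0_{u_5}\le1/(4n)$.
\end{lemma}

The line $Z$ passes this advantage up to the source, which then chooses a flow above $\bar X\approx1/2$. The three lemmas and Theorem~\ref{thm:main} are proved in Appendices~\ref{app:exist}--\ref{app:main}.

\subsection{Network Size}

\begin{theorem}\label{thm:size}
Let $G$ be a shortcut-free SPG of depth $d$, and let $\eps\le1$. Every equilibrium satisfies
\[
|X-X^0|\le9\cdot4^d\,\eps^{2^{1-d}}.
\]
Consequently, if its efficiency differs from the one-market efficiency of $G$ by at least a fixed positive constant, then $d\ge(1-o(1))\log_2\log_2(1/\eps)$ as $\eps\to0$.
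\end{theorem}

The proof is in Appendix~\ref{app:size}. None of the changes (a)--(d) alters the depth or the one-market efficiency. So for fixed $\delta$, the size in Theorem~\ref{thm:main} has the optimal order even if only one of these four properties is required.

\section{Conclusion}

In series parallel supply chains, the one-market results on demand, on the order of components and on the single arc have no approximate version that holds uniformly over networks. A side market that is doubly exponentially small in the number of firms can move the efficiency across nearly its whole range. On lines a small market has a small absolute effect, but a large one produces a demand paradox of order $2^d$.

We have not determined the best dependence on $\delta$ in Theorem~\ref{thm:main}. It is also open how the bound of Theorem~\ref{thm:paradox} grows with the number of markets, and whether Theorem~\ref{thm:main} persists when the sellers of a common buyer may use mixed price offers in place of a clearing price.

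\begin{thebibliography}{99}
\bibitem{BS} J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem{BGK} J.~Bulow, J.~Geanakoplos, and P.~Klemperer. Multimarket oligopoly: Strategic substitutes and complements. \emph{Journal of Political Economy}, 93, 1985.
\bibitem{CK} C.~Corbett and U.~Karmarkar. Competition and structure in serial supply chains with deterministic demand. \emph{Management Science}, 47, 2001.
\bibitem{HF} T.~Harks and P.~von Falkenhausen. Robust quantitative comparative statics for a multimarket paradox. arXiv:1307.5617, 2013.
\bibitem{H1} T.~Hinnosaar. Price setting on a network. arXiv:1904.06757, 2019.
\bibitem{H2} T.~Hinnosaar. Stackelberg independence. arXiv:1903.04060, 2019.
\bibitem{IS} R.~Inderst and G.~Shaffer. Wholesale price determination under the threat of demand-side substitution. MPRA Paper 53843, 2011.
\bibitem{JLN} T.~Jiang, Y.-S. Lin, and T.~Nguyen. Market equilibrium in multi-tier supply chain networks. arXiv:2009.13021, 2020.
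\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{Sal} M.~Salinger. Vertical mergers and market foreclosure. \emph{Quarterly Journal of Economics}, 103, 1988.
\bibitem{Spe} J.~Spengler. Vertical integration and antitrust policy. \emph{Journal of Political Economy}, 58, 1950.
\bibitem{ZKJ} D.~Zhou, U.~Karmarkar, and B.~Jiang. Competition in multi-echelon distributive supply chains with linear demand. \emph{International Journal of Production Research}, 53, 2015.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs in Section~\ref{sec:line}}

\subsection{Proof of Theorem~\ref{thm:line}}\label{app:line}

\paragraph{The Thresholds.} Since $1-\theta_{k+1}=(1-\theta_k)/(1+\theta_{k+1})$, we have $g_k<g_{k+1}<2g_k$. Also $g_2=4q/r$, $L_2(g_2)=q$ and $g_k<4q\Lambda$. From $\omega_k=1-r^2(1-\theta_k)+(r-1)2^{2-k}$ we obtain, for $k\ge2$,
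\[
\omega_{k+1}-\omega_k=r^2\theta_{k+1}(1-\theta_{k+1})-(r-1)2^{1-k}>0,
\]
because $\theta_{k+1}>(r-1)/r$ and $1-\theta_{k+1}>2^{1-k}/r$. Thus $0=\omega_1=\omega_2<\omega_3<\cdots$. It follows that $g_2'=g_2$, and that $g_k<g_k'$ for $k\ge3$.

\paragraph{Reduction to Orders.} Let $\pi_k(g)=\max_x\,[R_{v_k}(x)-(1-g)x]$, and let $D_k(g)$ be the largest maximizer. For $g\le0$ both are zero. For $g>0$ their existence is part of the induction below. By \eqref{eq:rec},
\begin{equation}\label{eq:dual}
p_{v_k}(x)=1-y\ \Longrightarrow\ x\le D_k(y),\qquad D_k(y)>0\ \Longrightarrow\ p_{v_k}(D_k(y))\ge1-y.
\end{equation}
Hence $\pi_{k+1}(g)=\max_y\,(g-y)D_k(y)$. When this value is positive, the optimal quantities of $v_{k+1}$ are exactly the values $D_k(y)$ at maximizers $y$. We claim that for $k\ge2$ and $g>0$,
\begin{equation}\label{eq:D}
D_k(g)=\begin{cases}g/2^k& g<g_k,\\ q& g_k\le g<g_k',\\ L_k(g)& g\ge g_k',\end{cases}
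\end{equation}
and that the only other optimal quantities are the left limits of $D_k$ at $g_k$ and $g_k'$. The theorem follows by taking $g=1$, since $L_d(1)=(1+\eps a)2^{-d}$. The formula for $p_{v_k}(q)$ follows from \eqref{eq:dual} and \eqref{eq:D}. We will use the identity
\begin{equation}\label{eq:id}
g-y=\frac{2^k}{r^2}\big(2L_{k+1}(g)-L_k(y)\big).
\end{equation}

\paragraph{The Base Case.} For $y\ge0$ we have $D_1(y)=\max\{y/2,L_1(y)\}$. The first branch gives $v_2$ the best profit $2(g/4)^2$, at quantity $g/4$. By \eqref{eq:id}, the second gives $2L_2(g)^2/r^2$ at quantity $L_2(g)$ if $L_2(g)>0$, and no positive profit otherwise. The second is at least as good exactly when $L_2(g)\ge rg/4$, that is, when $g\ge g_2$.

\paragraph{The Inductive Step.} Assume \eqref{eq:D} for $k$. Firm $v_{k+1}$ chooses among a high price ($y<g_k$), the limit price ($y=g_k$, with profit $(g-g_k)q$), and a low price ($y\ge g'_k$).

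We first compare high prices with the limit price. If $g\ge2g_k$, a high price earns at most $(g-g_k)g_k/2^k<(g-g_k)q$. If $g<2g_k$, write $g=2^{k+1}q\mu$ with $\mu<1$. The best high price sells $g/2^{k+1}$, and its profit minus the limit profit is
\[
\frac{g^2}{2^{k+2}}-(g-g_k)q=2^kq^2\big[(1-\mu)^2-\theta_k\big].
\]
This has the sign of $g_{k+1}-g$.

We next compare low prices with the limit price. Put $\nu=L_{k+1}(g)/q$ and measure profits in units of $2^kq^2/r^2$. By \eqref{eq:id}, the limit price earns $2\nu-1+\omega_k$. A low price that sells $\tau q$ earns $\tau(2\nu-\tau)$, where $\tau$ ranges over $\tau\ge1+\sqrt{\omega_{k-1}}$.
\begin{itemize}
\item If $\nu\le1$, every $\tau>1$ earns less than $2\nu-1$.
\item If $1<\nu<1+\sqrt{\omega_k}$, every $\tau$ earns at most $\nu^2<2\nu-1+\omega_k$.
\item If $\nu\ge1+\sqrt{\omega_k}$, that is, $g\ge g'_{k+1}$, then $\tau=\nu$ is available because $\omega_k\ge\omega_{k-1}$. It earns $\nu^2\ge2\nu-1+\omega_k$, with equality only at $g=g'_{k+1}$.
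\end{itemize}
Since $g_{k+1}<g'_{k+1}$, the two comparisons prove the claim for $k+1$.\qed

\subsection{Proofs of the Structural Results}\label{app:struct}

\begin{proof}[Proof of Proposition~\ref{prop:stop}]
We have $g_d<4q\Lambda\le1$ and $L_d(1)<q\le L_d(g_d')$, so $g_d<1<g_d'$. For $2\le k<d$, firm $v_k$ pays $1-g_k$ and earns $\pi_k(g_k)=g_k^2/2^{k+1}$. Finally, $g_{k+1}/g_k=2/(1+\theta_{k+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paradox}]
(1) Welfare is at least $R_v(X)$, which is at least the profit of the source. If $a=1$, that profit is $\OPT/2^d$. For $a<1$ put
\[
\pi^0(g)=g^2/2^{d+1},\qquad \rho(g)=r-(r-1)g_2/g,\qquad \pi^1(g)=\rho(g)^2\pi^0(g).
\]
Both $\pi^0$ and $\pi^1$ are convex quadratics. By the previous proof, $\pi_d$ equals $\pi^0$ on $(0,g_d]$, is affine on $[g_d,g_d']$, and equals $\pi^1$ on $[g_d',\infty)$. The function $\rho$ is increasing, with $\rho(g_2)=1$ and $\rho(1)=(1+\eps a)/r>0$. Since $g_d<rg_2\Lambda\le rg_2/(r-1)$, we have $\rho(g_d)\le r-(r-1)^2/r<2$.

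So $\pi_d\ge(\pi^0+\pi^1)/5$ holds at $g_d$, at every $g\ge g_d'$, and at $g=1$ if $1\le g_d$. By convexity it also holds on $[g_d,g_d']$. In all cases,
\[
5\pi_d(1)\ge2^{-d-1}\Big(1+\frac{(1+\eps a)^2}{1+\eps}\Big)\ge2^{-d-1}(1+\eps a^2)=2^{-d}\,\OPT.
\]
In the original units $\OPT$ increases with the demands. By Observation~\ref{obs:ceil}, the welfare is divided by at most $\frac34\cdot5\cdot2^d$.

(2) Take $\eps=1$, and let $\hat a$ be the value of $a$ at which $g_d=1$. There $0.2<1/(4\Lambda)<q\le r/4<0.36$, so $\hat a\in(0,1)$. For $a$ slightly above $\hat a$ the unique flow is $q$, and $SW\ge R_v(q)\ge q(1-q)>0.16$. Now raise the main demand to a value $a_1$ slightly above $a/\hat a$. The normalized side demand becomes $a/a_1<\hat a$, so the high price regime applies and the welfare is less than $a_1^22^{-d}$. We may take $a_1$ arbitrarily close to $1$, and $0.16>1/7$.
\end{proof}

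\begin{proof}[Proof of Proposition~\ref{prop:small}]
Outside the limit price regime, including the case $a=1$, we have $|X-X^0|\le\eps$. So suppose $X=q$ and $g_d\le1\le g_d'$. Note that $\theta_2=\eps/(r(r+1))$, so $\Lambda\ge\ln(2/\eps)$. From $g_d\le1$ and $1/(1-e^{-y})\le1+1/y$ we get
\[
q\le\frac{2^{-d}}{1-\theta_d}\le2^{-d}+\frac1{4\Lambda}.
\]
For the other direction, $\omega_k\le r^2\theta_k\le2\theta_k$ for $k\ge2$, so $\sqrt{\omega_{d-1}}\le\sqrt2\,\theta_d$. From $1\le g_d'$ we get $q\ge2^{-d}(1-\sqrt2\,\theta_d)$. Since $e^{-y}\le1/y$, we have $2^{-d}\theta_d\le1/(4\Lambda)$.
\end{proof}

\section{Proofs in Section~\ref{sec:spg}}

\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}

We state the main step for a general price function at the sink, because it is used again for existence.

\begin{lemma}\label{lem:stab}
Consider a shortcut-free SPG of depth $d$, and only states with $X\le1$. Let $M=2^d$, $\eta_1>0$ and $\eta_{k+1}=3M\sqrt{\eta_k}$, and suppose $\eta_d\le1$. Let $p_v^0,p_v^1$ be affine with slopes in $[-2,-1]$, and suppose the prices they induce satisfy $|p_i^0-p_i^1|\le\eta_1$ for all $i$. Fix $T\ge0$. If
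\begin{equation}\label{eq:zones}
p_i=p_i^0\ \text{ for } X\le T,\qquad p_i\le p_i^0+\eta_k\ \text{ always},\qquad p_i=p_i^1\ \text{ for } X\ge T+\eta_k
\end{equation}
holds for $i=v$ and $k=1$, then it holds for every firm $i$, with $k$ its height.
\end{lemma}

\begin{proof}
The sequence $\eta_1,\dots,\eta_d$ is increasing. Let $i$ have height $k\ge2$ and put $\eta=\eta_{k-1}$. By induction, $R_i\le R_i^0+\eta X_i$ always, $R_i=R_i^0$ for $X\le T$, and $R_i=R_i^1$ for $X\ge T+\eta$. Also $|R_i^0-R_i^1|\le\eta$. The first statement in \eqref{eq:zones} follows at once.

For the second, suppose first that $X_i\le2\sqrt\eta$. Taking $t=X_i$ gives $p_i\le p_i^0+\gamma_iX_i+\eta\le p_i^0+\eta_k$. Otherwise choose $t\in\{\sqrt\eta,2\sqrt\eta\}$ with $X-t\notin(T,T+\eta)$. Then $R_i(z-t\one)\ge R_i^0(z-t\one)-\eta$, so $p_i\le p_i^0+\gamma_it+2\eta/t\le p_i^0+\eta_k$.

For the third, let $X\ge T+\eta_k$, and let $\gamma^1_i\ge1$ be the coefficient in \eqref{eq:quad} for $p^1_v$. If $X-t\ge T+\eta$, the quotient in \eqref{eq:rec} equals $p_i^1+\gamma_i^1t$, which tends to $p_i^1$ as $t\to0$. Otherwise $t\ge2\sqrt\eta$, and the quotient is at least $p_i^1+t-2\eta/t\ge p_i^1$.
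\end{proof}

To prove the theorem, take $T=\bar X$ and $\eta_k=9M^2\eps^{2^{1-k}}$. Equilibrium flows lie in $[0,1]$, so we may assume $\eta_d\le1$. The lemma applies, because $p_v=\max\{p^0_v,p^1_v\}$ and $|p_i^1-p_i^0|\le\eps|a-p_i^0|\le M\eps$.

Put $\eta=\eta_{d-1}$. Then $R_s\le R_s^0+\eta$ on $[0,1]$. One of $X^0$ and $X^0+\eta$ lies outside $(\bar X,\bar X+\eta)$, and there $R_s\ge R_s^0-\eta$. An equilibrium flow therefore satisfies $\gamma_s(X-X^0)^2\le2\eta+\gamma_s\eta^2$. Since $\gamma_s\ge2$, we get $|X-X^0|\le\sqrt{2\eta}\le\eta_d$.

Because $x_2\le\eps/2$, the efficiency is $2X-X^2+O(\eps)$. A constant change in efficiency thus requires $\eta_d=\Omega(1)$. This means $2^{d-1}(2d+O(1))\ge\log_2(1/\eps)$, which gives the bound on $d$.\qed

\subsection{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

We abbreviate upper semicontinuous to usc. All prices are at most $1$, so a product of a quantity and a price is usc where the quantity is zero.

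\paragraph{Parallel Paths.} Fix the flow outside one copy of $H$. Consider one or more parallel paths from $u_{j+1}$ to $u_j$, $0\le j\le3$, and suppose that $p_{u_j}$ is usc as a function of the flow through the copy. For an interior firm of a path, write $R(x,f)$ and $p(x,f)$, where $x$ is its own flow and $f$ is the flow on the other paths. Call a function $F$ \emph{regular} if it is usc and, for every $(x,f)$ and every sequence $f_k\to f$, there is a \emph{recovery sequence} $x_k\to x$ with $\liminf F(x_k,f_k)\ge F(x,f)$.

The last interior firm has $R(x,f)=x\,p_{u_j}(x+f)$. This is regular: take $x_k=x+f-f_k$ for large $k$ if $x>0$, and $x_k=0$ otherwise. We show that if $R$ is regular, then so is $p$ on $x>0$.

Let $(x_k,f_k)\to(x,f)$, and let $y<x$ have $R(y,f)$ finite. A recovery sequence for $y$ gives
\[
\limsup p(x_k,f_k)\le\frac{R(x,f)-R(y,f)}{x-y}.
\]
So $p$ is usc. Next let $c<p(x,f)$, and let $x_k$ be a recovery sequence for $R$ at $(x,f)$. Let $y_k$ maximize $R(y,f_k)-cy$ on $[0,x_k]$. Every limit point $y\le x$ of $(y_k)$ satisfies $R(y,f)-cy\ge R(x,f)-cx$, which forces $y=x$. So $y_k\to x$, and $p(y_k,f_k)\ge c$ for large $k$. Letting $c$ increase to $p(x,f)$ along a diagonal sequence gives a recovery sequence for $p$.

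It follows that the revenue $x\,p(x,f)$ of the next firm up the path is regular, and by induction all prices on the paths are usc. Hence $u_{j+1}$ maximizes a usc function over a simplex. The maximum is attained and is usc in the inflow, and by \eqref{eq:rec} so is $p_{u_{j+1}}$. Since $R_{u_0}$ is continuous, $p_{u_0}$ is usc, and the argument applies in turn up to $u_4$.

\paragraph{Varying the Other Copies.} Let $x$ be the flow through the copy, $e$ the flow through the others, and $\bar x=\bar X-e$. By \eqref{eq:pv},
\[
p_v=1-2e-\big[2x-\eps'(x-\bar x)_+\big].
\]
The bracket is homogeneous of degree one in $(x,\bar x)$. The recursion \eqref{eq:rec} commutes with adding a constant to all prices, and with scaling prices and flows by a common factor. So for $\bar x>0$,
\[
p_{u_4}=1-2e+\bar x\,\psi(x/\bar x)
\]
for one usc function $\psi$. Thus $p_{u_4}$ is jointly usc in $(x,e)$ where $\bar x>0$.

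If $\bar x\le0$, then $p_{u_4}=p^1_{u_4}$. For small $\bar x>0$, apply Lemma~\ref{lem:stab} to the subnetwork from $u_4$ to $v$, with $T=0$, $\eta_1=\bar x$, and both affine functions equal to $x\mapsto p_v^1(e+x)$. It shows that $p_{u_4}=p_{u_4}^1$ whenever $x$ exceeds a bound that tends to zero with $\bar x$. So $p_{u_4}$ is continuous near each point with $x>0$ and $\bar x\le0$, within the states of total flow at most $1$.

Therefore $u_5$ also maximizes a usc function over a simplex, and $R_{u_5}$ is usc on $[0,1]$. By \eqref{eq:rec}, this passes to every firm of $Z$. Flows above $1$ give the source negative revenue, so $R_s$ has a maximizer. Choosing optimal splits in topological order gives an equilibrium.\qed

\subsection{Proof of Lemma~\ref{lem:window}}

Write $w=x-\bar x\in[0,w^*]$. Since $7/16\le\bar X<X^*\le1/2$ and $w^*\le1/(16n)$, we have $3/(8n)\le x\le1/(2n)$ in the window. Also $\eps\le\eps'\le1$, and hence $8w\le\eps'x$.

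For window states of $i$ with positive own flow, write $z'\preceq z$ if $0\le X_i-X_i'\le\Delta$, where $\Delta=x-x'$. Every coordinate of $z-z'$ then lies in $[0,\Delta]$. We show by induction on the height $k$ of $i$ that $E_i\ge0$, that $\varphi_i\ge2\sqrt{\gamma_iE_i}$, and that
\begin{equation}\label{eq:steep}
\varphi_i(z)-\varphi_i(z')\ge(\Gamma-2^k)\Delta\qquad\text{whenever } z'\preceq z.
\end{equation}
The second of these is the stated bound on $\sigma_i$.

\paragraph{The Firm $u_0$.} Here $\gamma=2$ and $E=\eps'xw$. For $t\le w$, the bracket in \eqref{eq:prem} is at least $\eps'x$. For $t\ge w$ it equals $E/t+2t$. If $w>0$, this is minimized at $t=\sqrt{E/2}\in[w,x]$, with value $\sqrt{8\eps'xw}\le\eps'x$. Hence
\[
\varphi_{u_0}=\sqrt{8\eps'xw}=2\sqrt{\gamma E},
\]
which also holds at $w=0$. The derivative in $x$ is at least $\sqrt{2\eps'x/w}\ge\Gamma$, and this proves \eqref{eq:steep}. At $x^*$ we get $\sigma_{u_0}=\sqrt{\eps'w^*/(2x^*)}\ge\sqrt{\eps nw^*}\ge\eps/(2\Gamma)$.

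\paragraph{The Other Firms.} Put $K=\Gamma-2^k\ge\gamma_i$ and $F=E_i/X_i$. Let $z'\preceq z$. Take any split in state $z'$, and use the same proportions in state $z$. The two states of each active buyer $j$ are window states related by $\preceq$. The premium of $j$ rises by at least $(\Gamma-2^{k-1})\Delta$, and $p_j^0$ falls by at most $2\gamma_j\Delta\le2^{k-1}\Delta$. So $R_i/X_i$ rises by at least $K\Delta$. By Lemma~\ref{lem:JLN}, $R_i^0/X_i$ is a fixed average of the prices $p_j^0$, so it does not rise. Therefore
\begin{equation}\label{eq:F}
F(z)-F(z')\ge K\Delta.
\end{equation}
Scaling all flows in the copy by $\bar x/x$ gives a state $z'\preceq z$ with $F(z')=0$, by Observation~\ref{obs:left}. So $F(z)\ge Kw\ge\gamma_iw\ge0$.

Let $w>0$, and consider the bracket in \eqref{eq:prem}. For $t\ge\min\{w,X_i\}$ we have $E_i(z-t\one)=0$, so the bracket equals $E_i(z)/t+\gamma_it$. For smaller $t$, inequality \eqref{eq:F} shows that it is at least
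\[
F(z)+K(X_i-t)+\gamma_it\ \ge\ F(z)+\gamma_iX_i,
\]
which is its value at $t=X_i$. On $(0,X_i]$, the function $E_i(z)/t+\gamma_it$ is minimized at $\min\{X_i,\sqrt{F(z)X_i/\gamma_i}\}$. This point is at least $\min\{w,X_i\}$, because $F(z)\ge\gamma_iw$. Substituting $t=\tau X_i$, we conclude that
\[
\varphi_i(z)=\inf_{0<\tau\le1}\big[F(z)/\tau+\gamma_i\tau X_i\big].
\]
For $w=0$ both sides vanish. The right side is at least $2\sqrt{\gamma_iE_i}$. By \eqref{eq:F}, the expression for each $\tau$ rises by at least $K\Delta$ from $z'$ to $z$, which gives \eqref{eq:steep}.\qed

\subsection{Proof of Lemma~\ref{lem:amp}}

Let each copy carry $x^*$. Suppose an interior firm $i\neq u_0$ of the copy has a single buyer $j$. Then $\gamma_i=2\gamma_j$, $E_i=X_i\varphi_j$ and $X_i\le X_j$, so Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:root}
\sigma_i\ge\sqrt{\sigma_j}.
\end{equation}

\paragraph{One Block.} Consider $A_m$ or $W_m$, with source $u'$ and sink $u$, and suppose $\sigma_u\ge2^{-2^m}$. On a path with $k$ interior firms and flow $\xi$, the first interior firm has one-market price $p_u^0-2\gamma_u(2^k-1)\xi$. So in both blocks the optimal one-market split sends $2^{-m}x^*$ along each long path, and
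\[
\gamma_{u'}=2(2-2^{-m})\gamma_u\in[3\gamma_u,4\gamma_u].
\]
Use this split with two markets. The first interior firm $j$ of a long path has $\gamma_j=2^m\gamma_u$. By \eqref{eq:root} it has $\sigma_j\ge1/2$, so $\varphi_j\ge\gamma_ux^*$. Each long path thus contributes at least $2^{-m}\gamma_u(x^*)^2$ to $E_{u'}$, and the short path contributes a nonnegative amount. Lemma~\ref{lem:window} now gives
\[
\sigma_{u'}\ge2^{-m/2-1}\ge2^{-m}\ \text{ for $A_m$ with } m\ge2,\qquad \sigma_{u'}\ge1/2\ \text{ for } W_m.
\]

\paragraph{The Whole Copy.} We have $m_1\ge\ell\ge24$, $h+2\le4m_1+7\le2^{m_1-1}$ and $\log_2(1/\eps)\le2^{m_1-1}$. So $\sigma_{u_0}\ge\eps2^{-h-2}\ge2^{-2^{m_1}}$. The three blocks give in turn
\[
\sigma_{u_1}\ge2^{-m_1}\ge2^{-2^{m_2}},\qquad \sigma_{u_2}\ge2^{-m_2}\ge2^{-2^{m_3}},\qquad \sigma_{u_3}\ge1/2,
\]
and $2\le\gamma_{u_3}\le2\cdot4^3=128$. Along the line of $\ell$ arcs we get $\gamma_{u_4}=2^\ell\gamma_{u_3}$ and, by \eqref{eq:root}, $\sigma_{u_4}\ge2^{-2^{-\ell}}\ge1-2^{-\ell}$. Therefore
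\[
p_{u_4}=1-2e-2\gamma_{u_4}(1-\sigma_{u_4})x^*\ge1-2X^*-256x^*\ge\frac\delta2-2w^*-\frac{128}n\ge\frac\delta4.
\]
Splitting $X^*$ equally among the copies proves the first inequality.

With one market the equal split is optimal, by symmetry and uniqueness. So $\gamma_{u_5}\ge2\gamma_{u_4}/n\ge2^\ell/n\ge n$, and $\max R_{u_5}^0=1/(4\gamma_{u_5})\le1/(4n)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Reaching the Source.} First take $a=\delta/2$. Let $u_5=i_0,i_1,\dots,i_\ell=s$ be the firms of $Z$, and put $\mu_j=\max R^0_{i_j}=2^{-j}\mu_0$. We claim that for each $j$ there is $X\in(\bar X,X^*]$ with $R_{i_j}(X)\ge6\mu_jX$. For $j=0$ this follows from Lemma~\ref{lem:amp}.

Given such an $X$ for $j<\ell$, let $X'$ maximize $R_{i_j}(y)-3\mu_jy$ on $[0,X]$. It exists by Lemma~\ref{lem:exist}. The maximum is at least $3\mu_jX>\mu_j$, so $X'>\bar X$ by Observation~\ref{obs:left}. By \eqref{eq:rec}, $p_{i_j}(X')\ge3\mu_j=6\mu_{j+1}$, which proves the claim for $j+1$.

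At the source we obtain a revenue above $\mu_\ell=\max R_s^0$. So for $a=\delta/2$, every equilibrium has $X>\bar X$.

\paragraph{Choosing the Demand.} Now let $a$ vary in $(0,\delta)$. By the homogeneity noted in Appendix~\ref{app:exist}, $R_s(X)=X-\bar X^2\Phi(X/\bar X)$ for a function $\Phi$ that does not depend on $a$. So the source chooses $y=X/\bar X$ to maximize $y/\bar X-\Phi(y)$. Since $1/\bar X$ increases with $a$, every maximizer at a larger $a$ is at least every maximizer at a smaller $a$.

Let $a^*\le\delta/2$ be the infimum of the values of $a$ at which some equilibrium has $X>\bar X$. Such an equilibrium earns the source at most $Xp_v(X)<a$, while the flow $X^0\le1/4<\bar X$ earns $\mu_\ell$. Hence $a^*\ge\mu_\ell>0$. For $a>a^*$ every equilibrium has $X>\bar X$. For $a<a^*$ every equilibrium has $X\le\bar X$, so by Observation~\ref{obs:left} it is the one-market equilibrium.

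Fix $a$ with $a^*<a<\min\{\delta,(1+\kappa)a^*\}$. An equilibrium exists by Lemma~\ref{lem:exist}, and in each one the main market receives at least $\bar X$. The efficiency is therefore at least
\[
\frac{2\bar X-\bar X^2}{1+a^2}=\frac{3-2a-a^2}{4(1+a^2)}\ge\frac34-a>\frac34-\delta.
\]

\paragraph{The Five Changes.} Each of the five networks has $Z$ as a series component. Its component factor is thus at least $2^\ell$, and $2X^0\le2^{-\ell}\le\delta$. In normalized units $SW\le X$, so the one-market equilibrium has efficiency at most $2X^0\le\delta$. This settles (a).

In case (b), $p_v=1-2X/(1+\eps)$ is affine. The unique equilibrium has $X=(1+\eps)X^0$, and $\OPT=(1+\eps)/2$, so the same bound holds.

In case (c), normalization leaves $\eps$ unchanged and replaces $a$ by $a/(1+\kappa)<a^*$. So the only equilibrium is the one-market equilibrium.

In cases (d) and (e), the retailer has a single supplier $u\ne s$. For $X>\bar X$, letting $t\to0$ in \eqref{eq:rec} gives
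\[
p_u(X)\le p_v(X)-\frac{2X}{1+\eps}<a-\bar X<0.
\]
By Observation~\ref{obs:mono}, these flows give the source negative revenue. By Observation~\ref{obs:left}, the one-market equilibrium is again the unique equilibrium.\qed

\end{document}
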